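# THE COST OF THE TRUE GRAPH IN GRAPHICAL VECTOR AUTOREGRESSIONS: A TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a stationary Gaussian process of fixed dimension have conditional independence graph $G$ and be arbitrarily close, in Kullback-Leibler information, to an unconstrained vector autoregression of order $p$. We ask how well it can be approximated by autoregressions of order $n$ that respect $G$. In the worst case over smooth positive definite spectral matrices, with no common bound on their condition numbers, there are three answers. For disjoint unions of complete graphs, nothing is lost at $n=p$. For all other chordal graphs, the error is of exact order $p^2/n$ once $n$ exceeds a constant multiple of $p$. For all non-chordal graphs, it is unbounded for every $n$, even when $p=2$. Accordingly, the worst-case factor by which the true graph increases the bias-variance benchmark for AIC at sample size $T$ is at most one, of exact order $\sqrt T$, or infinite. We also construct a single process on the four-cycle, with a smooth spectral matrix vanishing at one frequency, for which the true graph has a polynomially slower approximation rate than the saturated graph.

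*Key words and phrases.* Graphical interaction models, autoregressive approximation, chordal graphs, Kullback-Leibler information, model selection, lower bounds.

## 1. INTRODUCTION

The conditional independences between the components of a stationary Gaussian time series correspond to zero entries of its inverse spectral matrix (Dahlhaus 2000). Eichler (n.d., 2006) turned this into a parametric model, VAR($p,G$), by requiring the inverse spectral matrix to be a trigonometric polynomial of degree $p$ with zeros prescribed by a graph $G$. Fitting methods for this model and its extensions have also been developed by Songsiri et al. (2010) and Avventi et al. (2013).

Eichler (n.d.) showed that an AIC-like choice of $p$ and $G$ is asymptotically efficient. A central step, his Lemma 4.2, deletes from the best unconstrained autoregression the entries that lie outside the true graph. For large $p$ this increases the bias by at most a constant factor, which depends on upper and lower bounds for the spectral matrix. One might expect the dependence to be an artefact of the proof. The Kullback-Leibler information is invariant under invertible linear filters, and a process that is exactly autoregressive of order $p$ and has graph $G$ belongs to VAR($p,G$), however ill-conditioned it is.

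In this paper, we determine how far the comparison can be freed from the spectral bounds. The dimension is fixed, and the worst case is taken over all smooth positive definite spectral matrices with graph $G$. The second column below gives the bias at order $n\ge Cp$ when the unconstrained bias at order $p$ is arbitrarily small. The third gives the factor by which imposing $G$ can increase Eichler's deterministic risk function, minimized over the order.

| Graph | Worst-case bias | Worst-case risk factor |
|---|---|---|
| disjoint union of complete graphs | $0$ | at most $1$ |
| any other chordal graph | of order $p^2/n$ | of order $\sqrt T$ |
| non-chordal graph | infinite, for $p\ge2$ | infinite |

Three further results concern the last row. If the eigenvalues of the spectral matrix lie in $[1/c,c]$ with $c\ge(2T)^C$, the factor is $\sqrt T\log c$ up to a factor of order $\log(T\log c)$. On the four-cycle, a loss of rate occurs for one fixed smooth spectral matrix that is singular at a single frequency. Finally, along a sequence of processes on the four-cycle, unconstrained least squares has loss $O_P(1/T)$, while the loss of every fit of order at most $T$ with the true graph diverges.

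We know of no earlier bounds of this kind. The efficiency theory for scalar autoregressions (Shibata 1980, Ing and Wei 2005, Jirak and Köstenberger 2024) involves no graphical constraints. The closest algebraic work is that of Zheng and Fantuzzi (2021). They showed that the clique decomposition of Agler et al. (1988) fails for polynomial matrices with chordal pattern unless denominators are allowed. Their results concern exact decompositions of a sparse matrix, whereas we approximate a dense matrix by sparse ones. We remove denominators with products of a polynomial of Halász (1983), a device from the theory of polynomials with prescribed zeros (Totik and Varjú 2007, Totik 2012). Our four-cycle example uses a sign obstruction of the kind found by Buhl (1993) for covariance selection from two observations.

Section 2 fixes the notation. Upper bounds are derived in Section 3 and lower bounds in Section 4. Section 5 draws the consequences for model selection. The longer proofs are collected in the appendices.

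## 2. GRAPHICAL AUTOREGRESSIONS AND THEIR BIAS

Let $G$ be a graph on $V=\{1,\dots,d\}$, and let $G_S$ be the saturated graph on the same vertices. A matrix has *pattern* $G$ if its $(a,b)$ entry vanishes whenever $a\ne b$ are not adjacent. The conditional independence graph of a Gaussian process with spectral matrix $f$ is the smallest $G$ such that $f(\lambda)^{-1}$ has pattern $G$ for almost all $\lambda$.

Spectral matrices and their inverses are Hermitian, $2\pi$-periodic, and satisfy $f(-\lambda)=\overline{f(\lambda)}$. Let $\mathcal K(p,G)$ be the set of such functions that are trigonometric polynomials of degree at most $p$, are positive definite everywhere, and have pattern $G$. These are the inverse spectral matrices of the VAR($p,G$) model.

Write $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\lambda)\,d\lambda$ and $\varphi(x)=x-1-\log x$. For positive definite matrices $S$ and $K$, put
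$$D(S,K)=\operatorname{tr}(S^{-1}K)-\log\det(S^{-1}K)-d=\sum_i\varphi(\mu_i),$$
where the $\mu_i$ are the eigenvalues of $S^{-1}K$. The Kullback-Leibler information per observation between a process with spectral matrix $f$ and a model with inverse spectral matrix $K$ is $\frac12\langle D(f^{-1},K)\rangle$. We call this the *loss* of $K$.

**Definition 2.1.** The *bias* of the VAR($p,G$) model is
$$b_p(f,G)=\inf_{K\in\mathcal K(p,G)}\tfrac12\langle D(f^{-1},K)\rangle .$$
The class $\mathcal F(G)$ consists of the infinitely differentiable, everywhere positive definite spectral matrices with conditional independence graph $G$. The subclass $\mathcal F_c(G)$ consists of those with $c^{-1}\mathbb 1\le f\le c\,\mathbb 1$.

Every member of $\mathcal F(G)$ satisfies Assumption 3.1 of Eichler (n.d.) for every $\beta$. The bias is nonincreasing in $p$, and it bounds from below the loss of every estimator with values in VAR($p,G$). Throughout, $C$ denotes positive constants that depend only on $d$, and in Section 5 also on the taper.

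**Lemma 2.2.** *For positive definite $S$ and $K$, the following hold.*

(i) *$D(S,K)=D(K^{-1},S^{-1})$, and $D(S,K)$ is convex in $K$.*

(ii) *$D(J^*SJ,J^*KJ)\le D(S,K)$ if $J$ has full column rank. In particular, $D(S,K)\ge\varphi(K_{aa}/S_{aa})$.*

(iii) *$\operatorname{tr}(S^{-1}K)\le 2D(S,K)+2d$.*

*Proof.* Part (i) follows from the definition and the concavity of $\log\det$. Part (ii) is the data processing inequality for complex normal distributions with covariance matrices $K$ and $S$. Part (iii) follows from $\log x\le x/2$. $\square$

## 3. UPPER BOUNDS

We first convert an unconstrained approximation into a rational function with pattern $G$, and then remove its denominator. A matrix function $R$ has *rational degree at most $m$* if there is a positive even function $q$ such that $q$ and $qR$ are trigonometric polynomials of degree at most $m$ with real coefficients.

**Lemma 3.1.** *Let $f\in\mathcal F(G)$, and let $R$ be positive definite with pattern $G$ and rational degree at most $m$. Then for $n\ge m\ge1$,*
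$$b_n(f,G)\le\tfrac12\langle D(f^{-1},R)\rangle+4d\,m^2/n .$$

**Lemma 3.2.** *Let $f\in\mathcal F_c(G)$ and $K\in\mathcal K(p,G_S)$ with $p\ge1$.*

(i) *If $G$ is chordal, there is a positive definite $R$ with pattern $G$ and rational degree at most $Cp$ such that $D(f^{-1},R)\le d\,D(f^{-1},K)$.*

(ii) *For any $G$ and $n\ge1$, with $\gamma=\log(2cn)$, there is a positive definite $R$ with pattern $G$ and rational degree at most $C\gamma p$ such that $D(f^{-1},R)\le C\gamma D(f^{-1},K)+C/n$.*

**Theorem 3.3.** *Let $f\in\mathcal F(G)$ and $p\ge1$.*

(i) *If all components of $G$ are complete, then $b_p(f,G)=b_p(f,G_S)$.*

(ii) *If $G$ is chordal and $n\ge Cp$, then*
$$b_n(f,G)\le d\,b_p(f,G_S)+Cp^2/n .$$

(iii) *If $f\in\mathcal F_c(G)$, $\gamma=\log(2cn)$ and $n\ge C\gamma p$, then*
$$b_n(f,G)\le C\gamma\,b_p(f,G_S)+C\gamma^2p^2/n .$$

*Proof.* In case (i), $f$ is block diagonal. Replacing $K\in\mathcal K(p,G_S)$ by its block diagonal part preserves $\operatorname{tr}(fK)$ and, by Fischer's inequality, does not decrease $\det K$. For (ii) and (iii), combine Lemmas 3.1 and 3.2 and take the infimum over $K$. $\square$

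## 4. LOWER BOUNDS

A graph $H$ is an *induced minor* of $G$ if there are disjoint connected vertex sets $V_a$ in $G$, one for each vertex $a$ of $H$, such that $V_a$ and $V_b$ are joined by an edge exactly when $a$ and $b$ are adjacent in $H$. The next lemma reduces the lower bounds to two small graphs.

**Lemma 4.1.** *Let $H$ be an induced minor of $G$ and $f\in\mathcal F_c(H)$. Suppose that $K\in\mathcal K(p,H_S)$ satisfies $c^{-1}\mathbb 1\le K\le c\,\mathbb 1$ and $\langle D(f^{-1},K)\rangle\le\varepsilon$, where $0<\varepsilon\le1$. Then there is $\tilde f\in\mathcal F_{c'}(G)$ with $c'\le Cc^3/\varepsilon^2$ such that*
$$b_p(\tilde f,G_S)\le\varepsilon\qquad\text{and}\qquad b_n(\tilde f,G)\ge b_n(f,H)\quad\text{for all }n.$$

The first graph is the path $H_3$ with edges $1-2$ and $2-3$. Suppose that $X_2$ has a very large variance, that $X_3$ is an autoregressive filter of $X_2$ plus noise, and that $X_1$ contains a small multiple of the same filtered series. An unconstrained model can read this series off $X_3$ through the false edge $1-3$. A model with the true graph has to reproduce the filter.

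**Lemma 4.2.** *For $1\le m\le n$ and $\varepsilon>0$, there are $f\in\mathcal F(H_3)$ and $K_*\in\mathcal K(m,G_S)$ with $\langle D(f^{-1},K_*)\rangle\le\varepsilon$ and $b_n(f,H_3)\ge m^2/(5n)$.*

The second graph is the four-cycle $H_4$, whose edges join $\{1,2\}$ to $\{3,4\}$. Fix an even function $\kappa:\mathbb R\to[0,1]$ that vanishes on $[-2,2]$, equals one outside $(-3,3)$, and satisfies $|\kappa^{(j)}|\le C^{j+1}j!^2$ for all $j$. The usual cutoff built from $e^{-1/x}$ has these properties. Given real numbers $|g|\le1$, $0<\eta\le1$ and $M\ge1$, put
$$g_1=g,\quad g_2=g-\eta,\quad s=g/\eta,\quad \tilde g_i=\kappa(s/2)g_i,\quad Y=1-\kappa(s)/s,\quad \nu=1-\kappa(s/3),$$
with $Y=1$ at $s=0$. With $x=(1,1,1,0)'$, $y=(g_1,-g_2,0,1)'$ and $\tilde y=(\tilde g_1,-\tilde g_2,0,1)'$, define
$$F_*=\frac{e_1e_1'+e_2e_2'}{M}+xx'+yy',\qquad F=\frac{e_1e_1'}{MY}+\frac{e_2e_2'}{M}+xx'+M^{-\nu}\tilde y\tilde y' .\tag{4.1}$$

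Under $F_*$, the variables $X_1$ and $X_2$ are accurate measurements of $X_3+g_1X_4$ and $X_3-g_2X_4$. Conditioning on either measurement makes $X_3$ and $X_4$ dependent. The two effects cannot cancel in the narrow band where $g_1g_2<0$. The matrix $F$ switches $X_4$ off near this band and makes the cancellation exact elsewhere.

**Lemma 4.3.** *Let $S=F^{-1}$ and $K_*=F_*^{-1}$.*

(i) *$S$ has pattern $H_4$ and $S_{22}=M$. Both $S$ and $K_*$ lie between $C^{-1}\mathbb 1$ and $CM\,\mathbb 1$.*

(ii) *$D(S,K_*)\le C(1+\log M)/(1+s^2)$.*

(iii) *Let $K$ be positive definite with pattern $H_4$, and let $Z=\operatorname{tr}(F_*K)$. Then*
$$Z\le3D(S,K)+12\quad\text{if }|g|\ge9\eta,\qquad \frac{K_{22}}{M}\le\frac{CZ}{\eta\sqrt M}\quad\text{if }0\le g\le\eta/2 .$$

A polynomial $K$ cannot change much across a very narrow band. Part (iii) then forces $K_{22}/M$ to be so small there that it behaves like a polynomial with a zero of high multiplicity.

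**Lemma 4.4.** *Let $1\le m\le n$ and $0<\varepsilon\le1$. In (4.1) take*
$$g=\cos\lambda,\qquad \eta=\Big(\frac{\varepsilon}{An}\Big)^2,\qquad M=\Big(\frac{40n}{\eta}\Big)^{20m},$$
*where $A$ is a sufficiently large absolute constant. Then $F\in\mathcal F(H_4)$, $K_*\in\mathcal K(2,G_S)$, $\langle D(F^{-1},K_*)\rangle\le\varepsilon$, and $b_n(F,H_4)\ge m^2/(5n)$.*

**Theorem 4.5.** *Let $1\le m\le n$ and $0<\varepsilon\le1$.*

(i) *If some component of $G$ is not complete, there is $f\in\mathcal F(G)$ with*
$$b_m(f,G_S)\le\varepsilon\qquad\text{and}\qquad b_n(f,G)\ge m^2/(5n).$$

(ii) *If $G$ is not chordal, there is $f\in\mathcal F_c(G)$ with $\log c\le Cm\log(2n/\varepsilon)$ such that*
$$b_2(f,G_S)\le\varepsilon\qquad\text{and}\qquad b_n(f,G)\ge m^2/(5n).$$
*In particular, $\sup\{b_n(f,G):f\in\mathcal F(G),\ b_2(f,G_S)\le\varepsilon\}=\infty$ for every $n$.*

*Proof.* In case (i), $H_3$ is an induced subgraph of $G$. In case (ii), contracting a chordless cycle shows that $H_4$ is an induced minor. Apply Lemma 4.1 to the examples of Lemmas 4.2 and 4.4, using Lemma 4.3(i) for the bound on $c$. For the last assertion, apply (ii) with both $m$ and $n$ replaced by a large $N$, and use $b_n\ge b_N\ge N/5$. $\square$

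Thus the term $p^2/n$ in Theorem 3.3(ii) has the correct order, and that inequality characterizes the chordal graphs.

The processes above change with $n$. To obtain one process that works for all $n$, let $\omega(\lambda)=|2\sin(\lambda/2)|^{-1/2}$ and take
$$g=\cos\omega,\qquad\eta=(10\omega)^{-10},\qquad M=e^{\omega}\tag{4.2}$$
in (4.1). Define $f^\circ=F/M$ for $0<|\lambda|\le\pi$, and $f^\circ(0)=0$.

**Theorem 4.6.** *The spectral matrix $f^\circ$ is infinitely differentiable, is positive definite except at $\lambda=0$, has integrable $\log\det f^\circ$, and has conditional independence graph $H_4$. For all sufficiently large $n$,*
$$b_n(f^\circ,G_S)\le Cn^{-1/3}\qquad\text{and}\qquad b_n(f^\circ,H_4)\ge C^{-1}(n\log n)^{-1/4}.$$

The proof is given in Appendix B. Of the conditions in Assumption 3.1 of Eichler (n.d.), this process violates only the lower spectral bound.

## 5. CONSEQUENCES FOR MODEL SELECTION

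Eichler (n.d.) measures efficiency against the function
$$L_T(p,G)=\frac{c_h\,k(p,G)}{2T}+b_p(f,G).$$
Here $k(p,G)=d(p+1)+|E|(2p+1)$ is the number of parameters for a graph with edge set $E$, and $c_h\ge1$ is a constant determined by the taper. Let $L_T(G)=\min_{p\ge1}L_T(p,G)$ and
$$r_T(G)=\sup_{f\in\mathcal F(G)}\frac{L_T(G)}{L_T(G_S)} .$$
Define $r_T(G,c)$ in the same way with $\mathcal F_c(G)$ in place of $\mathcal F(G)$.

**Theorem 5.1.** *Let $T\ge1$.*

(i) *If all components of $G$ are complete, then $r_T(G)\le1$.*

(ii) *For every other chordal graph, $C^{-1}\sqrt T\le r_T(G)\le C\sqrt T$.*

(iii) *If $G$ is not chordal, then $r_T(G)=\infty$, and for $c\ge(2T)^C$,*
$$\frac{\sqrt T\log c}{C\log(T\log c)}\le r_T(G,c)\le C\sqrt T\log c .$$

*Proof.* Part (i) follows from Theorem 3.3(i). The first term of $L_T(p,G)$ lies between $p/(2T)$ and $Cp/T$. By monotonicity of the bias, we have for every $n$
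$$L_T(G)\ge\min\{b_n(f,G),\,n/(2T)\}.\tag{5.1}$$

For the upper bounds, let $p$ attain $L_T(G_S)$, and let $A$ be a large constant. In case (ii), Theorem 3.3(ii) with $n=\lceil Ap\sqrt T\rceil$ gives
$$L_T(n,G)\le C\big(b_p(f,G_S)+p/\sqrt T\big)\le C\sqrt T\,L_T(G_S).$$
In case (iii), the choice $K=c^{-1}\mathbb 1$ shows that $L_T(G_S)\le C\log c$, so $p\le CT\log c$. For $n=\lceil Ap\sqrt T\log c\rceil$ we therefore have $\log(2cn)\le C\log c+\log A$. Theorem 3.3(iii) applies and gives the stated bound.

For the lower bounds, use Theorem 4.5 with $\varepsilon=1/T$ and $n=m\lceil\sqrt T\rceil$. In case (ii) take $m=1$; in case (iii) any $m$ is allowed. Then $L_T(G_S)\le C/T$, and (5.1) gives $L_T(G)\ge m/(C\sqrt T)$. The ratio is at least $m\sqrt T/C$. Finally, let $m=\lfloor\log c/(A\log(T\log c))\rfloor$. For large $A$ the example belongs to $\mathcal F_c(G)$, and the assumption on $c$ ensures $m\ge1$. $\square$

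**Corollary 5.2.** *For the process $f^\circ$ and large $T$,*
$$L_T(G_S)\le CT^{-1/4}\qquad\text{and}\qquad L_T(H_4)\ge C^{-1}(T\log T)^{-1/5}.$$
*For every sequence $P_T\to\infty$,*
$$\frac{\min_{p\le P_T}L_T(p,H_4)}{\min_{p\le P_T}L_T(p,G_S)}\to\infty .$$
*In particular, the graph that minimizes $L_T$ differs from the true graph for all large $T$.*

*Proof.* Apply Theorem 4.6 at order $\lfloor T^{3/4}\rfloor$ for $G_S$, and use (5.1) with $n=\lceil T^{4/5}(\log T)^{-1/5}\rceil$ for $H_4$. This also proves the divergence along those $T$ with $P_T\ge T^{3/4}$. For the remaining $T$, the denominator is at most $CP_T^{-1/3}$ and the numerator is at least $C^{-1}(P_T\log P_T)^{-1/4}$. $\square$

These are statements about $L_T$. We do not claim that $L_T$ approximates the loss of the Whittle estimator uniformly over $\mathcal F(G)$, or for $f^\circ$. The next result, proved in Appendix B, shows that an estimator can realize the advantage of ignoring the true graph.

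**Proposition 5.3.** *There are $f_T\in\mathcal F(H_4)$ such that every member of $\mathcal K(T,H_4)$ has loss at least $T/5$, while the unconstrained least squares fit of order two, computed from $T$ observations, has loss $O_P(1/T)$.*

## APPENDIX A. POLYNOMIAL INEQUALITIES

We use three published results. Write $\|P\|^2=\langle|P(e^{i\lambda})|^2\rangle$.

**(P1)** For every $k\ge1$ there is a polynomial $H$ of degree at most $k$ with $H(0)=1$, $H(1)=0$ and $|H|\le e^{2/k}$ on the closed unit disc (Halász 1983; Totik 2012 states the reversed, monic form). By taking real parts of the coefficients, we may assume that $H$ is real.

**(P2)** If $P$ has degree at most $n$ and a zero of order $m\le n$ at $1$, then
$$\|P\|^2\ge\frac{(n-m)!\,(n+m)!}{n!^2}\,|P(0)|^2 .$$
The constant is the ratio of the Toeplitz determinants of sizes $n-m+1$ and $n-m$ for the symbol $|1-z|^{2m}$ (Böttcher and Widom 2005). It is at least $(1+m/n)^m\ge e^{m^2/(2n)}$.

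**(P3)** A trigonometric polynomial $h$ of degree at most $n$ satisfies $\sup_I|h'|\le8n^2|I|^{-1}\sup_I|h|$ on any interval $I$ of length $|I|\le1$. The same holds for algebraic polynomials on any interval. These are consequences of the inequalities of Videnskii and Markov (Borwein and Erdélyi 1995, Section 5.1). In both cases it follows that $\sup_I|h|\le Cn^2|I|^{-1}\int_I|h|$.

**Lemma A.1.** *Let $w\ge0$ be a trigonometric polynomial of degree at most $n$, and let $1\le m\le n$.*

(i) *If $w$, as a Laurent polynomial in $z=e^{i\lambda}$, has a zero of order at least $m$ at $1/\rho$, where $0<\rho<1$, then $\langle\varphi(w)\rangle\ge m^2/(2n)+2n\log\rho$.*

(ii) *If $w\le(\delta/(20n))^{6m}$ on an interval of length $\delta\le1$, then $\langle\varphi(w)\rangle\ge2m^2/(5n)$.*

*Proof.* We may assume $w\not\equiv0$. By the Fejér-Riesz theorem, $w=|P|^2$ for a polynomial $P$ of degree at most $n$ without zeros in the open unit disc. Hence
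$$\langle\varphi(w)\rangle=\|P\|^2-1-\log|P(0)|^2\ge\log\big(\|P\|^2/|P(0)|^2\big).\tag{A.1}$$

In case (i), $P$ has a zero of order at least $m$ at $1/\rho$. Apply (P2) to $P(z/\rho)$, whose norm is at most $\rho^{-n}\|P\|$.

In case (ii), we may assume $\langle\varphi(w)\rangle\le m$, so that $|P(0)|\ge e^{-m}$. Rotate the interval so that it contains $z=1$. By (P3),
$$|P^{(j)}(1)|\le(8n^2/\delta)^j(\delta/(20n))^{3m}.$$
The Taylor polynomial $Q$ of $P$ at $1$ of degree $m-1$ therefore satisfies, on the closed unit disc,
$$|Q|\le(16n^2/\delta)^m(\delta/(20n))^{3m}\le(500n)^{-m}\le|P(0)|/(100n).$$
Applying (P2) to $P-Q$ and using $|P(0)|\le\|P\|$, we get
$$\Big(1+\frac1{100n}\Big)\|P\|\ge e^{m^2/(4n)}\Big(1-\frac1{100n}\Big)|P(0)| .$$
The claim follows from (A.1). $\square$

**Lemma A.2.** *Let an interval $I$ contain $J$ intervals of length $\delta$ at mutual distances at least $|I|/(AJ)$, where $A\ge1$, and let $U$ be their union. Every polynomial $Q$ of degree less than $k=Jm$ satisfies*
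$$\sup_I|Q|\le k\,(2eA)^k\,(|I|/\delta)^m\sup_U|Q| .$$

*Proof.* Interpolate at $m$ nodes with spacing $\delta/m$ in each small interval. For $1\le i\le N$ we have $(i-1)!\,(N-i)!\ge(N/(2e))^{N-1}$. The product of the distances from any node to all the others is therefore at least
$$\big(\delta/(2e)\big)^{m-1}\big(|I|/(2eA)\big)^{(J-1)m}.$$
The numerator of each Lagrange basis polynomial is at most $|I|^{k-1}$ in modulus on $I$. Summing over the $k$ nodes gives the bound. $\square$

## APPENDIX B. PROOFS

*Proof of Lemma 3.1.* Write $q=\text{const}\cdot\prod_j|1-z/\zeta_j|^2$ on $|z|=1$. There are at most $m$ points $\zeta_j$; they satisfy $|\zeta_j|>1$ and are closed under conjugation. Take $H$ from (P1) with $k=\lfloor n/m\rfloor$, and put
$$W(z)=\prod_j e^{-2/k}H(z/\zeta_j),\qquad w=|W|^2 .$$
Then $0\le w\le1$. Since $w/q$ is a trigonometric polynomial of degree at most $m(k-1)$, the function $wR$ is a trigonometric polynomial of degree at most $n$ with real coefficients. By Jensen's formula,
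$$\langle\log w\rangle\ge2\log|W(0)|\ge-4m/k\ge-8m^2/n .$$
For $\delta>0$, the function $wR+\delta\mathbb 1$ belongs to $\mathcal K(n,G)$ and satisfies
$$D(f^{-1},wR+\delta\mathbb 1)\le D(f^{-1},R)-d\log w+\delta\operatorname{tr}f .$$
Integrate and let $\delta\to0$. $\square$

*Proof of Lemma 3.2.* Write $S=f^{-1}$ and $D=D(S,K)$.

(i) We apply the clique formula for decomposable models (Lauritzen 1996) at each frequency. Order the vertices so that the set $N_v$ of earlier neighbours of each $v$ is complete. Put $\bar N_v=N_v\cup\{v\}$, $\Sigma=K^{-1}$, and
$$R=\sum_v\Big([(\Sigma_{\bar N_v})^{-1}]^0-[(\Sigma_{N_v})^{-1}]^0\Big),$$
where a subscript denotes a principal submatrix and $[\cdot]^0$ denotes padding with zeros.

The $v$th summand equals $h_v^*h_v/\sigma_v$. Here $\sigma_v=\det\Sigma_{\bar N_v}/\det\Sigma_{N_v}$, and $h_v$ is a row vector supported on $\bar N_v$ with $v$th entry one. The $h_v$ form a unit triangular matrix. Thus $R$ is positive definite, has pattern $G$, and has determinant $\prod_v\sigma_v^{-1}$.

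Since $S$ has pattern $G$, the residual variance under $f$ of the last vertex $v$, given all others, is $\det f_{\bar N_v}/\det f_{N_v}$. Eliminating $v$ from $S$ changes only entries within the complete set $N_v$. By induction, $\det f=\prod_v\det f_{\bar N_v}/\det f_{N_v}$. With $D_A=D(\Sigma_A,f_A)$, we obtain
$$D(S,R)=\sum_v\big(D_{\bar N_v}-D_{N_v}\big)\le d\,D,$$
because $0\le D_A\le D$ by Lemma 2.2.

Each $(\Sigma_A)^{-1}$ is a Schur complement of $K$, with the positive even denominator $\det K_{V\setminus A}$. Hence $R$ has rational degree at most $Cp$.

(ii) At each frequency, give the Hermitian matrices the norm $\|B\|_K^2=\operatorname{tr}(K^{-1}BK^{-1}B)$. Let $\Pi$ be the orthogonal projection of $K$ onto the matrices with pattern $G$, and let $u=\|K-\Pi\|_K^2$. Cramer's rule for the normal equations shows that $\Pi$ and $u$ have rational degree at most $Cp$. A positive even denominator is the Gram determinant multiplied by a power of $\det K$.

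As $\|K\|_K^2=d$, we have $-\sqrt d\,K\le\Pi\le\sqrt d\,K$. As $S$ has pattern $G$,
$$u\le\min\Big\{d,\sum_i(\mu_i^{-1}-1)^2\Big\}\le CD .\tag{B.1}$$
Put $k=\lceil\log_2(2c^2n)\rceil$, $\psi=1/(1+(4u)^k)$, and
$$R=\psi\Pi+2^{1-k}\sqrt d\,(\operatorname{tr}K)\,\mathbb 1 .$$
This function has pattern $G$ and rational degree at most $Ckp$. If $u\le1/2$, then $\Pi\ge0$; otherwise $\psi\le2^{-k}$. In both cases $R\ge2^{-k}K$. Since $\operatorname{tr}K\operatorname{tr}f\le dc^2\operatorname{tr}(fK)$, the second term of $R$ contributes at most $C(1+D)/n$ to $\operatorname{tr}(fR)$.

If $u\ge1/8$, these bounds give $D(S,R)\le C(k+D)$, which is at most $CkD$ by (B.1).

If $u<1/8$, then $\Pi$ is positive definite and $-\log\psi\le4u$. Hence
$$D(S,R)\le D(S,\Pi)+4du+C(1+D)/n .$$
Moreover,
$$D(S,\Pi)=D+D(K,\Pi)+\operatorname{tr}\big[(S^{-1}-K^{-1})(\Pi-K)\big].$$
The second term is at most $Cu$. The third is at most $\big(u\sum_i(\mu_i-1)^2\big)^{1/2}\le C\sqrt u\,(\sqrt D+D)$. Both are at most $CD$ by (B.1). Since $k\le C\gamma$, the proof is complete. $\square$

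*Proof of Lemma 4.1.* Let $J$ be the matrix whose columns are the indicators of the sets $V_a$. Let $\Delta$ be the direct sum of the graph Laplacians of these sets and the identity on the remaining vertices. Its kernel is the range of $J$.

Lift $S=f^{-1}$ to a matrix $\tilde S$ on $V$ as follows. Divide $S_{aa}$ equally among the diagonal positions of $V_a$. Divide $S_{ab}$ equally among the edges from $V_a$ to $V_b$. Put the value one on edges meeting a remaining vertex, and zero elsewhere. Lift $K$ similarly, dividing $K_{ab}$ among all of $V_a\times V_b$.

Let $S_N=\tilde S+N\Delta$ and $K_N=\tilde K+N\Delta$. Then $J'S_NJ=S$, $J'K_NJ=K$, and the graph of $S_N$ is exactly $G$.

Extend the columns of $J$ to a fixed basis. In this basis, the quadratic form $S_N$ differs from $S^0=\operatorname{diag}(S,N\Delta_0)$ by $O(c)$ outside the first diagonal block and agrees with it inside that block. Here $\Delta_0$ is a fixed positive definite matrix. For $N\ge c^3$ it follows that
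$$(1-\delta)S^0\le S_N\le(1+\delta)S^0,\qquad\delta=Cc^{3/2}N^{-1/2}.$$
The same holds for $K_N$ and $K^0=\operatorname{diag}(K,N\Delta_0)$.

Since $D(S^0,K^0)=D(S,K)$, Lemma 2.2(iii) gives $\langle D(S_N,K_N)\rangle\le\varepsilon+C\delta$ when $\delta\le1/2$. Take $N=Cc^3/\varepsilon^2$ with $C$ large. Then $\tilde f=S_N^{-1}$ has the required spectral bounds, and $b_p(\tilde f,G_S)\le\varepsilon$.

Finally, if $Q\in\mathcal K(n,G)$, then $J'QJ\in\mathcal K(n,H)$, and $D(S_N,Q)\ge D(S,J'QJ)$ by Lemma 2.2(ii). $\square$

*Proof of Lemma 4.2.* Choose $\rho<1$ so close to one that $m^2/(4n)+n\log\rho>m^2/(5n)$. Let $a=(1-\rho e^{i\lambda})^m$, and choose $\delta>0$ with $\delta^2/|a|^2\le\varepsilon$ everywhere. With the row vectors
$$h=(1,0,-\delta),\qquad h_1=(1,-\delta/a,0),\qquad h_3=(0,-1,a),$$
define, for $M\ge1$,
$$S=h_1^*h_1+h_3^*h_3+M^{-1}e_2e_2',\qquad K_*=h^*h+h_3^*h_3+M^{-1}e_2e_2' .$$
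Then $K_*\in\mathcal K(m,G_S)$, and
$$f=S^{-1}=e_1e_1'+|a|^{-2}e_3e_3'+M\xi\xi^*,\qquad\xi=(\delta/a,\,1,\,1/a)',$$
belongs to $\mathcal F(H_3)$. Since $h\xi=h_3\xi=0$ and $\det S=\det K_*$, we have $D(S,K_*)=\delta^2/|a|^2\le\varepsilon$.

Suppose that for every $M$ some $K^{M}\in\mathcal K(n,H_3)$ has loss less than $m^2/(5n)$. By Lemma 2.2(iii), the means of $K^M_{11}$, $K^M_{33}$ and $M\xi^*K^M\xi$ are bounded in $M$. Hence so is the mean of $\operatorname{tr}K^M$, and with it every coefficient of $K^M$.

Along a sequence $M\to\infty$, the $K^M$ therefore converge to a nonnegative definite trigonometric polynomial $K$ with $K_{13}=0$ and $K\xi=0$. The first row gives $\delta K_{11}=-aK_{12}$, so $K_{11}$ has a zero of order at least $m$ at $1/\rho$.

Now $S_{11}=1$. By Lemma 2.2(ii), Fatou's lemma and Lemma A.1(i), the lower limit of the losses is at least
$$\tfrac12\langle\varphi(K_{11})\rangle\ge m^2/(4n)+n\log\rho .$$
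This contradicts the choice of $\rho$. $\square$

*Proof of Lemma 4.3.* (i) Let $B$ have rows $\sqrt M(1,0,-1,-g_1)$, $\sqrt M(0,1,-1,g_2)$, $e_3'$ and $e_4'$. Its inverse has columns $e_1/\sqrt M$, $e_2/\sqrt M$, $x$ and $y$. Define $\tilde B$ in the same way from the $\tilde g_i$. Then
$$K_*=B'B,\qquad S=\tilde B'\operatorname{diag}(Y,1,1,M^\nu)\tilde B .$$
Thus $S_{12}=0$, $S_{22}=M$ and $S_{34}=M\kappa(s/2)(Yg_1-g_2)$. The last entry vanishes because $Y=g_2/g_1$ for $|s|\ge3$. The eigenvalue bounds follow from these formulas, from (4.1), and from $1/2\le Y\le3/2$.

(ii) Since $\nu=1$ wherever $\tilde g_i\ne g_i$,
$$BFB'=\operatorname{diag}(Y^{-1},1,1,0)+vv',\qquad v=(\tilde g_1-g_1,\ g_2-\tilde g_2,\ 0,\ M^{-\nu/2})' .\tag{B.2}$$
Therefore $D(S,K_*)=\varphi(1/Y)+\varphi(M^{-\nu})+v_1^2+v_2^2$. The first term is at most $C/(1+s^2)$. The others vanish for $|s|\ge9$ and sum to at most $C+\log M$ otherwise.

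(iii) If $|s|\ge9$, then $F_*\le\frac32F$, and Lemma 2.2(iii) gives the first inequality. For the second, $K_{12}=K_{34}=0$ implies
$$g_1K_{11}-g_2K_{22}=\operatorname{Re}\big[g_1(Kx)_1-g_2(Kx)_2-(Ky)_3\big].$$
By (i), $\operatorname{tr}K\le CMZ$. Hence
$$|Kx|^2+|Ky|^2\le(\operatorname{tr}K)(x'Kx+y'Ky)\le CMZ^2,$$
and the right side of the identity is at most $C\sqrt M\,Z$. If $0\le g\le\eta/2$, the left side is at least $\eta K_{22}/2$. $\square$

*Proof of Lemma 4.4.* The formulas for $S$ and $K_*$ show that the graph of $S$ is exactly $H_4$ and that $K_*$ has degree two. By Lemma 4.3(ii),
$$\langle D(S,K_*)\rangle\le C\eta\log M\le C\varepsilon/A\le\varepsilon .$$

Let $K\in\mathcal K(n,H_4)$. We may assume $\langle D(S,K)\rangle\le n$. The function $Z=\operatorname{tr}(F_*K)$ is a nonnegative trigonometric polynomial of degree at most $n+2$, so $\sup Z\le(2n+5)\langle Z\rangle$. The set where $|\cos\lambda|<9\eta$ has normalized measure at most $9\eta$. By Lemma 4.3(iii),
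$$\langle Z\rangle\le3n+12+9\eta(2n+5)\langle Z\rangle .$$
For large $A$, it follows that $\sup Z\le Cn^2$.

There is an interval of length $\eta/2$ on which $0\le\cos\lambda\le\eta/2$. On it,
$$K_{22}/M\le Cn^2/(\eta\sqrt M)\le\big(\eta/(40n)\big)^{6m}.$$
Lemmas 2.2(ii) and A.1(ii) now give $\langle D(S,K)\rangle\ge\langle\varphi(K_{22}/M)\rangle\ge2m^2/(5n)$. $\square$

*Proof of Theorem 4.6.* Every derivative of $F$ is bounded by a constant times a power of $\omega$. Hence $f^\circ=e^{-\omega}F$ is smooth, also at zero. Further, $|\log\det f^\circ|\le C\omega$ is integrable, and the formula for $F^{-1}$ shows that the graph is $H_4$.

Write $S^\circ=MF^{-1}$ and $K^\circ=MF_*^{-1}$. Both are at least $C^{-1}\mathbb 1$. For $\omega\ge1$, the derivative $|d\lambda/d\omega|$ is of exact order $\omega^{-3}$.

*Upper bound.* Let $n=A\Omega^3$ with a large constant $A$, and put $\Omega_0=\Omega^{1/11}$. We use two cutoffs. The first is $\chi_0=1-\kappa(2\omega/\Omega_0)$. The second is an even function $\chi$ with values in $[0,1]$, equal to one for $\omega\le\Omega$ and zero for $\omega\ge2\Omega$, with
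$$|\chi^{(j)}|\le(C\Omega^3)^j\qquad\text{for }j\le\lceil\Omega\rceil .$$
It is obtained by convolving an indicator with $\lceil\Omega\rceil$ mollifiers of width $\Omega^{-3}/C$ (Hörmander 1983, Section 1.4). Put
$$R=\chi_0(S^\circ-K^\circ)+\chi(K^\circ-\mathbb 1)+\mathbb 1 .$$

For large $n$, this is a convex combination of $S^\circ$, $K^\circ$ and $\mathbb 1$. We have $D(S^\circ,\mathbb 1)\le C\omega$. The integral of $1/(1+s^2)$ over one period of $\cos\omega$ is $O(\omega^{-10})$. By convexity and Lemma 4.3(ii),
$$\langle D(S^\circ,R)\rangle\le C\int_{\Omega_0}^\infty\omega^{-12}\,d\omega+C\int_\Omega^\infty\omega^{-2}\,d\omega\le C/\Omega .$$

We claim that each of the first two terms of $R$ has its $N$th derivative bounded by $(C\Omega^3)^N$, for some $N\ge\Omega_0$.

For the second term, take $N=\lceil\Omega\rceil$. Around each point with $\omega\le2\Omega$, the function $K^\circ$ is analytic and bounded by $e^{C\Omega}$ on a disc of radius $\Omega^{-2}/C$. Cauchy's estimate and Leibniz's rule give the claim.

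For the first term, take $N=\lceil\Omega_0\rceil$. On $\{\omega\le2\Omega_0\}$, Cauchy's estimate on discs of radius $\Omega_0^{-3}/C$ bounds the $j$th derivatives of $\omega$ and $s$ by $(C\Omega_0^{13})^jj!$ for $j\ge1$. By Faà di Bruno's formula, the bounds $|u^{(j)}|\le\beta^jj!^2$ for $j\ge1$ and $|h^{(j)}|\le\alpha C^jj!^2$ for $j\ge0$ imply
$$|(h\circ u)^{(j)}|\le\alpha\big((1+C)\beta\big)^jj!^2 .$$
Apply this to $\chi_0$, $Y$, $\kappa(s/2)$ and $\nu$, and then to $M^\nu=e^{\omega\nu}$. Leibniz's rule bounds the $j$th derivative of the first term by $e^{C\Omega_0}(C\Omega_0^{14})^jj!^2$. At $j=N$ this is at most $(C\Omega_0^{16})^N$, which proves the claim.

Truncating the Fourier series of either term at degree $n$ therefore gives a uniform error of at most $2n(C/A)^N=o(1/\Omega)$. Since $R\ge C^{-1}\mathbb 1$ and $f^\circ$ is bounded, the truncation of $R$ belongs to $\mathcal K(n,G_S)$ and has loss at most $C/\Omega$.

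*Lower bound.* Let $\Omega=(n\log n/a)^{1/4}$, where the small constant $a>0$ is chosen below. Until then, the constants $C$ do not depend on $a$, and $n$ is large. Let $K\in\mathcal K(n,H_4)$. We may assume $\langle D(S^\circ,K)\rangle\le1$. Put
$$Z=\operatorname{tr}(F_*K)/M,\qquad w=K_{22}/M^2=K_{22}/S^\circ_{22}.$$
We show that $w\le e^{-\Omega/4}$ wherever $\Omega\le\omega\le2\Omega$.

*Step 1: growth off the real axis.* Since $S^\circ\le CM^2\mathbb 1$, Lemma 2.2(iii) bounds the integral of $\operatorname{tr}K$ over the arc $\{\omega\le4\Omega\}=[\ell,2\pi-\ell]$ by $Ce^{8\Omega}$. By (P3), all entries of $K$ have modulus at most $e^{9\Omega}$ on this arc.

The real parts of the entries are polynomials of degree at most $n$ in $\cos\lambda$. They are therefore also such polynomials in $\cos\vartheta$, where $\cos(\vartheta/2)=\cos(\lambda/2)/\cos(\ell/2)$. Real values of $\vartheta$ correspond to the arc, so the analytic continuations are bounded by $e^{9\Omega+n|\operatorname{Im}\vartheta|}$. Within distance $\Omega/n$ of a positive frequency with $\Omega\le\omega\le2\Omega$,
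$$\Big|\frac{d\vartheta}{d\lambda}\Big|=\frac{|\sin(\lambda/2)|}{|\sin^2(\lambda/2)-\sin^2(\ell/2)|^{1/2}}\le2 .$$
Both $Z$ and $w$ involve only the real parts of the entries of $K$. They consequently extend analytically to these discs, with modulus at most $e^{C\Omega}$.

*Step 2: local polynomials.* Let $J=\lceil\log\Omega\rceil$. Let $I$ be an interval of positive frequencies on which $\omega$ runs through a subinterval of $[\Omega,2\Omega]$ of length $2\pi(J+1)$. Then $|I|$ is of order $J\Omega^{-3}$, and $|I|\le Ca\,\Omega/n$.

Put $k=J\lceil\theta\Omega/J\rceil$, where the small absolute constant $\theta$ is fixed in Step 3. On $I$, the Taylor polynomials $Q_Z$ and $Q_w$ of degree $k-1$ approximate $Z$ and $w$ to within $e^{C\Omega}(Ca)^k$. Choose $a$, depending on $\theta$, so that this is at most $e^{-\Omega}$.

The part of $I$ where $|g|<9\eta$ has measure at most $C\Omega^{-10}|I|$. On the rest of $I$, the integral of $Z$ is at most $C$, by Lemma 4.3(iii) applied to $K/M$. Thus (P3) gives
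$$\sup_I|Q_Z|\le Ck^2|I|^{-1}+Ck^2\Omega^{-10}\sup_I|Q_Z| .$$
It follows that $Z\le C\Omega^5$ throughout $I$.

*Step 3: propagation.* By Lemma 4.3(iii), $w\le C\Omega^{15}e^{-\Omega/2}$ at the points of $I$ where $0\le g\le\eta/2$. These points include $J$ intervals of length $\delta=\Omega^{-13}/C$ at mutual distances at least $|I|/(CJ)$. Since $|I|/\delta\le\Omega^{11}\le e^{11J}$, Lemma A.2 yields
$$\sup_I|Q_w|\le C^ke^{-\Omega/3},$$
with $C$ independent of $\theta$ and $a$. As $k\le2\theta\Omega$, a small $\theta$ gives $w\le e^{-\Omega/4}$ on $I$.

The intervals $I$ cover a set of measure at least $\Omega^{-2}/C$. On this set, $D(S^\circ,K)\ge\varphi(w)\ge\Omega/4-1$. Hence $\langle D(S^\circ,K)\rangle\ge1/(C\Omega)$, as required. $\square$

*Proof of Proposition 5.3.* Let $f_T$ be the function $F$ of Lemma 4.4 with $m=n=T$ and $\varepsilon=1/T$. The first assertion follows from that lemma. By (B.2),
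$$\big\langle\|BFB'-\mathbb 1\|+|\log\det(BFB')|\big\rangle\le C\eta\log(M/\eta)=O(T^{-3}\log T).\tag{B.3}$$

Since $B^{-1}$ has degree one, the sample is a linear function of $T+2$ consecutive values of a process with spectral matrix $BFB'$. By (B.3), the covariance matrix of these values differs from that of white noise by $o(1)$ in Frobenius norm. Up to $o(1)$ in total variation, we may therefore assume that the sample comes from the process with spectral matrix $F_*$.

Both $F_*$ and $K_*$ have degree two, so this process is a 2-dependent VAR(2) process. Standardize its regressor vector and its innovation to have identity covariance. They are jointly Gaussian and 4-dependent. Their sample second moments thus have errors $O_P(T^{-1/2})$, uniformly in $M$ and $\eta$.

By the equivariance of least squares, the Kullback-Leibler information between the true and fitted one-step predictive distributions, averaged over the stationary past, is $O_P(1/T)$. Let $\hat K$ be the fitted inverse spectral matrix. By Jensen's formula, this predictive information is at least $\frac12\langle D(K_*,\hat K)\rangle$.

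Finally, put $Q=(B^{-1})'\hat KB^{-1}$. It is a nonnegative definite trigonometric polynomial of degree at most four with $\langle\operatorname{tr}Q\rangle=O_P(1)$, so $\sup\|Q\|=O_P(1)$. The result follows from (B.3) and the identity
$$D(F^{-1},\hat K)=D(K_*,\hat K)+\operatorname{tr}\big[(BFB'-\mathbb 1)Q\big]-\log\det(BFB').\qquad\square$$

## REFERENCES

- Agler, J., Helton, J. W., McCullough, S. and Rodman, L. (1988). Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra and its Applications* **107**, 101–149.
- Avventi, E., Lindquist, A. G. and Wahlberg, B. (2013). ARMA identification of graphical models. *IEEE Transactions on Automatic Control* **58**, 1167–1178.
- Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.
- Böttcher, A. and Widom, H. (2005). Two elementary derivations of the pure Fisher-Hartwig determinant. *Integral Equations and Operator Theory* **53**, 593–596.
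- Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics* **20**, 263–270.
- Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.
- Eichler, M. (n.d.). Graphical interaction models for time series: parameter estimation and model selection. Manuscript, The University of Chicago.
- Eichler, M. (2006). Fitting graphical interaction models to multivariate time series. *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.6839.
- Halász, G. (1983). On the first and second main theorem in Turán's theory of power sums. In *Studies in Pure Mathematics*, Birkhäuser, Basel, pp. 259–269.
- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.
- Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Annals of Statistics* **33**, 2423–2474.
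- Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.
- Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press, Oxford.
- Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Annals of Statistics* **8**, 147–164.
- Songsiri, J., Dahl, J. and Vandenberghe, L. (2010). Graphical models of autoregressive processes. In *Convex Optimization in Signal Processing and Communications*, Cambridge University Press, pp. 89–116.
- Totik, V. (2012). Polynomials with zeros and small norm on curves. *Proceedings of the American Mathematical Society* **140**, 3531–3539.
- Totik, V. and Varjú, P. P. (2007). Polynomials with prescribed zeros and small norm. *Acta Scientiarum Mathematicarum (Szeged)* **73**, 593–611.
- Zheng, Y. and Fantuzzi, G. (2021). Sum-of-squares chordal decomposition of polynomial matrix inequalities. arXiv:2007.11410.
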